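# GAUSSIAN NETWORKS AND APPROXIMATION BY SUPERPOSITION OF SLICES: A SHORT PROOF OF FERREIRA'S BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ have bounded variation on the real line and vanish outside $[0,1]$. A theorem of Ferreira compares the convolution of $f$ with a Gaussian of width $\sigma$ to a network of $N$ Gaussians, built from one sample of $f$ in each of $N$ equal subintervals. It bounds the difference by $(V_f+M_f)/(\sigma N\sqrt{2\pi})$, where $V_f$ is the variation of $f$ on the line and $M_f$ is its maximum. We prove the theorem by writing the difference as the integral, over a rectangle, of a function bounded in absolute value by $V_f$. The proof (i) uses no inequality for the variation beyond its definition, (ii) treats continuous and discontinuous signals together, and (iii) shows that the term $M_f$ can be deleted. The resulting constant is best possible for every $\sigma>0$ and $N\ge2$.

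## 1. INTRODUCTION

A Gaussian radial-basis-function network with one input computes a linear combination of translates of

$$g(t,\sigma)=\frac{1}{\sigma\sqrt{2\pi}}\,e^{-t^2/2\sigma^2}.$$

Ferreira [1] proposed reading the weights directly from the signal. Given $f$ vanishing outside $[0,1]$, and knots satisfying

$$\frac{k-1}{N}<t_k<\frac kN\qquad(1\le k\le N),\tag{1}$$

his network is

$$s_N(t)=\frac1N\sum_{k=1}^N f(t_k)\,g(t-t_k,\sigma).\tag{2}$$

For $f$ of bounded variation on $\mathbb R$, Theorem 1 of [1] states that

$$|f_\sigma(t)-s_N(t)|\le\frac{V_f+M_f}{\sigma N\sqrt{2\pi}},\tag{3}$$

where $f_\sigma$ is the convolution of $f$ with $g(\cdot,\sigma)$, and $V_f$ and $M_f$ are the variation and the maximum of $f$.

Our purpose is to give a simpler proof of (3). Section 2 reviews the existing argument. Section 3, which does not depend on that review, contains the new proof. Its idea is to cut the Gaussian into horizontal slices. Multiplying $f$ by a slice just sets $f$ to zero outside an interval, and this cannot increase the variation.

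The ingredients have a long history. Bounds for quadrature errors in terms of the variation are found in Pólya and Szegő [2] and in Koksma's inequality [3]. Horizontal slicing is the familiar layer-cake representation [4]. The closest uses of it that we know are due to Joshi, Kommaraju, Phillips and Venkatasubramanian [5], who transfer sampling bounds from the superlevel sets of a kernel to the kernel itself (see also [6]), and to Harman [7], who proves a Koksma–Hlawka inequality for functions with convex superlevel sets. Quadrature for a smooth function cut off outside a set is studied in [8]. Our observation about cutting off $f$ is a one-dimensional analogue of the known fact that intersection with a convex set does not increase perimeter. The contribution here is the combination of these ideas into a direct proof of (3) with the sharp constant, which we have not seen elsewhere.

## 2. APPROXIMATION BY RIEMANN SUMS OF A PRODUCT

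For fixed $t$, the network (2) is a Riemann sum of the product $F(x)=f(x)g(t-x,\sigma)$. The proof in [1] applies the mean value theorem on each subinterval and bounds the error by $V_F/N$. It then invokes the product inequality

$$V_F\le V_f\,\|g\|_\infty+V_g\,\|f\|_\infty$$

and evaluates the variation of the Gaussian, $V_g=2\|g\|_\infty$.

The mean value step needs continuity. For discontinuous $f$, the reader of [1] is referred to a longer argument based on the second mean value theorem, which is not written out. Koksma's inequality could replace both mean value arguments, but the product inequality would remain. Either way, these estimates add up to

$$|f_\sigma(t)-s_N(t)|\le\frac{V_f+2\|f\|_\infty}{\sigma N\sqrt{2\pi}},$$

so a further argument is needed to reach the constant in (3).

The proof below reaches that constant, and a smaller one, without (i) a mean value theorem or a quoted quadrature inequality, (ii) the product inequality, (iii) the variation of the Gaussian, or (iv) a separate case for discontinuous signals.

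## 3. MAIN RESULT

The variation $V_h$ of a function $h:\mathbb R\to\mathbb R$ is the supremum of the sums $\sum_j|h(x_j)-h(x_{j-1})|$ over all finite lists of reals $x_0\le\dots\le x_n$. For $f$ vanishing outside $[0,1]$, the convolution to be approximated is

$$f_\sigma(t)=\int_0^1 f(x)\,g(t-x,\sigma)\,dx.$$

**Theorem 1** *Let $f:\mathbb R\to\mathbb R$ have bounded variation and vanish outside $[0,1]$. Let $\sigma>0$ and $N\ge1$, and let $s_N$ be the network (2), with knots satisfying (1). Then, for every real $t$,*

$$|f_\sigma(t)-s_N(t)|\le\frac{V_f}{\sigma N\sqrt{2\pi}}.\tag{4}$$

**Proof:** Fix $t$, and let $G=1/(\sigma\sqrt{2\pi})$ be the height of the Gaussian. For $0<y<G$, let $h_y$ equal $f$ on the interval $\{x: g(t-x,\sigma)>y\}$ and $0$ elsewhere. Then

$$f(x)\,g(t-x,\sigma)=\int_0^G h_y(x)\,dy.\tag{5}$$

Also $V_{h_y}\le V_f$, because the values of $h_y$ along any ordered list are the values of $f$ along another: keep the points inside the interval, and move those on either side of it outward to where $f$ vanishes.

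Apply (5) at $x=k/N-u$ and at $x=t_k$, subtract, sum over $k$, and integrate over $0\le u\le 1/N$. This gives

$$f_\sigma(t)-s_N(t)=\int_0^{1/N}\!\!\int_0^G\;\sum_{k=1}^N\Big[h_y\Big(\frac kN-u\Big)-h_y(t_k)\Big]\,dy\,du.\tag{6}$$

Both points in the $k$th bracket lie in $[(k-1)/N,\,k/N]$. These intervals do not overlap, so the sum has absolute value at most $V_{h_y}\le V_f$. The rectangle of integration has area $G/N$, and (4) follows. ■

Only Riemann integrals occur, and their order is never exchanged. The inner integrand in (6) is a step function of $y$, and its integral is integrable in $u$ by (5).

Since $f$ takes the value $0$, we have $M_f\ge0$, whether $M_f$ is read as $\sup f$ or as $\sup|f|$. Thus (4) implies Ferreira's bound (3) in full, including the discontinuous case.

The constant in (4) cannot be lowered for any $\sigma>0$ and $N\ge2$. For $0<\epsilon<1/N$ take

$$t=\frac1N,\qquad t_1=t-\epsilon,\qquad t_2=t+\epsilon,\tag{7}$$

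with the other knots arbitrary subject to (1), and let $f$ be the indicator function of $[t_1,t_2]$. Then $V_f=2$, $s_N(t)=2g(\epsilon,\sigma)/N$ and $0\le f_\sigma(t)\le2\epsilon G$. As $\epsilon\to0$ the error tends to $2G/N$, which is the right side of (4).

The same knots show that the variation in (3), as in (4), must be taken over the whole domain $\mathbb R$ of $f$, so that any jumps at $0$ and $1$ are counted. Let $f$ be the indicator function of $[0,1]$. If its two jumps were ignored, the right side of (3) would be $G/N$. With the choice (7), however, the error is at least $2g(\epsilon,\sigma)/N-1$, which exceeds $G/N$ when $G>N$ and $\epsilon$ is small.

The proof uses only two properties of the Gaussian: its values lie in $[0,G]$, and its superlevel sets are intervals. With the same assumptions on $f$ and the knots, the bound $GV_f/N$ therefore holds for every kernel with these properties.

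Finally, [1] also assumes that $f_\sigma\to f$ pointwise as $\sigma\to0$. That assumption plays no part in (4), which concerns $f_\sigma$ at a fixed width. It enters when the target is $f$ itself. From

$$|f(t)-s_N(t)|\le|f(t)-f_\sigma(t)|+\frac{V_f}{\sigma N\sqrt{2\pi}}$$

we see that $s_N(t)\to f(t)$ wherever $f_\sigma(t)\to f(t)$, provided that $\sigma\to0$ and $\sigma N\to\infty$.
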